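# A Short Proof of Joint Pseudo-Regret Bounds on Directed Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cooperative bandit game of Östman, Gattami and Gillblad, in which players act along a directed acyclic graph and share one adversarial reward. Their main theorem bounds the joint pseudo-regret of independent Tsallis-INF learners. We show that the theorem is false as stated, since that algorithm can suffer linear regret with two players. We then prove the stated bound, with the same leading constant and without its additive terms, for a corrected update rule that uses the same observations. The proof consists of one elementary lemma and a telescoping sum, and it invokes no earlier regret bound. When the reward is spread over several cliques, the resulting bound is optimal up to an absolute constant for all sufficiently long horizons.

## 1 Introduction

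When cooperating players learn from a common reward, the data available to each player depend on the choices of the others. In a leader-follower game, this dependence can prevent learning. An action of the leader may look poor only because the follower has not yet found the right reply. If the leader then abandons the action, the follower never finds that reply.

Östman, Gattami and Gillblad (2023), henceforth ÖGG, model such games on a directed acyclic graph (DAG). Each player runs one copy of Tsallis-INF (Audibert & Bubeck, 2009; Zimmert & Seldin, 2021) for every joint action of its parents. For a clique of $m$ players with $A_1,\dots,A_m$ actions, their Theorem 3.3 states that the joint pseudo-regret satisfies

$$
R(T)\le 4\sqrt T\sum_{i=1}^m\sqrt{K_i}+\sum_{i=1}^{m-1}K_i+1,\qquad K_i=A_1\cdots A_i. \tag{1}
$$

Their Theorem 3.4 extends this to several cliques, with regret of order $\sqrt{TK}$, where $K$ is the largest number of joint actions of a clique. Their argument imports the single-player theorem of Zimmert and Seldin and proceeds by induction on the players.

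For stochastic rewards, Kao, Wei and Subramanian (2022) had obtained near-optimal regret in leader-follower hierarchies by enlarging the leader's confidence bonus. For adversarial rewards, Hou (2024) proved regret $O(T^{m/(m+1)})$ in a closely related $m$-stage model, in which only the nodes on the chosen path receive feedback. Hou weights each loss by the probability of reaching the node, and reports linear regret in simulations of standard bandit algorithms. We know of no earlier valid proof of (1) for decentralized players.

The same obstacle arises when a master algorithm combines several bandit algorithms. Agarwal et al. (2017) cancel the variance of a rarely called learner against a negative term in the master's regret, and Foster et al. (2020) produce such a term by biasing a Tsallis-INF master. Bonuses inversely proportional to the sampling probability go back to Exp3.P (Auer et al., 2002). They are propagated through the layers of a Markov decision process by Luo, Wei and Lee (2021) and, under aggregate feedback, by Lancewicki and Mansour (2025).

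We use both the reach-probability weights and this cancellation. We also treat the current bonus as a known part of the current loss. This is an instance of optimistic follow-the-regularized-leader (Rakhlin & Sridharan, 2013), with a prediction that depends on the strategy itself, as in Wei, Hong and Lu (2016).

**Contributions:** The theorem of ÖGG cannot be proved for their algorithm, which has regret at least $T/32$ in a two-player game with fixed action sets (Theorem 4.1). We therefore change the update rule and prove (1), without the additive terms, for every horizon and against adaptive adversaries (Theorem 3.2). The simplification is that, in our rule, the bonus drops out of the second-order error exactly. No clipping, forced exploration, restart or step-size condition is needed, and the single-player theorem becomes a special case. The bound for general DAGs follows at once (Theorem 3.3). Its prefactor is linear in the number of cliques, which we show to be unavoidable (Theorem 4.2).

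## 2 Problem formulation

The players are the vertices of a DAG. Player $i$ has a finite action set $\mathcal A_i$ of size $A_i$. A collection $\mathcal C$ of disjoint cliques $\mathcal N_1,\dots,\mathcal N_{|\mathcal C|}$ is given. We write $\mathcal A_{\mathcal N_k}$ for the joint action set of $\mathcal N_k$, and $\mathbf a^k$ for the restriction of a joint action $\mathbf a$ to $\mathcal N_k$. The reward in round $t$ is

$$
r_t(\mathbf a)=\sum_{k=1}^{|\mathcal C|}\beta_k\, r_t^k(\mathbf a^k),
$$

where $r_t^k$ takes values in $[0,1]$, $\beta_k\ge0$ and $\sum_k\beta_k=1$. A player outside all cliques does not affect the reward and may act arbitrarily.

Round $t$ has three steps:

1. The adversary fixes the functions $r_t^k$, possibly at random and depending on all earlier rounds.
2. Each player sees the actions of its parents and then draws its own action, using private randomness.
3. Every player sees the single number $r_t(\mathbf a(t))$, where $\mathbf a(t)$ is the joint action played.

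The joint pseudo-regret is

$$
R(T)=\max_{\mathbf b}\ \mathbb E\sum_{t=1}^T\big(r_t(\mathbf b)-r_t(\mathbf a(t))\big).
$$

We write $\ell_t=1-r_t(\mathbf a(t))\in[0,1]$ for the observed loss. The symbol $\mathbb E_t$ denotes expectation given everything up to and including step 1 of round $t$.

The players exchange no messages, share no randomness and do not know $T$ or the weights $\beta_k$. Each player knows the members of its own clique, their order of play and their action sets. The algorithm of ÖGG does not use this knowledge, but Section 4 shows that (1) is unattainable if the leader knows nothing about the size of the follower's action set.

## 3 Analysis of the joint pseudo-regret

Consider first a leader and one follower, and suppose that the leader plays $a$ with probability $P(a)$. The follower must learn the reply to $a$ that is best over all rounds, including those in which $a$ is not played. It therefore divides its losses by $P(a)$, at a variance cost proportional to $1/P(a)$. The leader offsets this cost by granting each action $a$ a bonus $\gamma/P(a)$. On average this costs the leader only $\sum_aP(a)\gamma/P(a)=A_1\gamma$. We repeat this exchange at every level.

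Fix a clique and number its players $1,\dots,m$ in the order of play, so that player $i$ sees players $1,\dots,i-1$. Parents outside the clique are ignored. A *prefix* of length $i$ is an element of $\mathcal A_1\times\dots\times\mathcal A_i$. There are $K_i$ such prefixes, with $K_0=1$ for the empty prefix $\varnothing$.

After seeing the prefix $h$, the next player draws its action from a distribution $\pi_t(\cdot\mid h)$. Thus $h$ is played with probability $P_t(h)$, where

$$
P_t(\varnothing)=1,\qquad P_t(ha)=P_t(h)\,\pi_t(a\mid h).
$$

Define the inverse learning rates and the bonus coefficients by

$$
c_{i,t}=\sqrt{K_{i-1}t},\qquad \gamma_{i,t}=\frac1{K_i\sqrt t}\sum_{j=i+1}^m\sqrt{K_j}.
$$

They satisfy

$$
\gamma_{m,t}=0,\qquad \gamma_{i-1,t}=A_i\gamma_{i,t}+\frac{\sqrt{A_i}}{c_{i,t}}. \tag{2}
$$

Every prefix $h$ of length $i\ge0$ has a loss estimate and a score,

$$
z_t(h)=\frac{\ell_t\,\mathbf 1\{h\text{ is played in round }t\}}{P_t(h)},\qquad 
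L_t(h)=\sum_{s=1}^t\Big(z_s(h)-\frac{\gamma_{i,s}}{P_s(h)}\Big). \tag{3}
$$

For $h$ of length $i-1$, the strategy $\pi_t(\cdot\mid h)$ is the positive probability vector that satisfies, for some real $x$,

$$
L_{t-1}(ha)-x=\frac{c_{i,t}}{\sqrt{\pi_t(a\mid h)}}+\frac{\gamma_{i,t}}{P_t(h)\,\pi_t(a\mid h)}\qquad\text{for all }a\in\mathcal A_i. \tag{4}
$$

This vector exists and is unique. For each $x<\min_aL_{t-1}(ha)$, each equation has exactly one positive solution, and the sum of these solutions increases continuously from $0$ to $\infty$ with $x$.

For fixed $t$, all these quantities are bounded, so the expectations below are finite. This follows by induction on $t$ and $i$: some action has probability at least $1/A_i$, which bounds $-x$ from above, and then (4) bounds every probability away from zero.

> **Algorithm 1** (player $i$ of a clique). Start with all scores equal to zero. In round $t=1,2,\dots$:
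>
> 1. Use (4) to compute $P_t$ on all prefixes of length $1,2,\dots,i$, in that order.
> 2. Observe the prefix $h$ played by players $1,\dots,i-1$, and draw $a_i(t)\sim\pi_t(\cdot\mid h)$.
> 3. Observe the reward, and update the scores (3) of all prefixes of length at most $i$.

A score of length $j$ depends only on the rewards and on the actions of players $1,\dots,j$. Hence player $i$ can carry out every step from its own observations, and all players who store a given score agree on its value.

The whole analysis rests on the following comparison between a prefix and its extensions.

**Lemma 3.1 (Cost of extending a prefix).** *Suppose that a clique follows Algorithm 1. For every prefix $h$ of length $i-1$ and every $b\in\mathcal A_i$,*

$$
\mathbb E\,L_T(h)\le\mathbb E\,L_T(hb)+2\sqrt{K_iT}.
$$

*Proof.* Write $\pi_t=\pi_t(\cdot\mid h)$ and $c_t=c_{i,t}$. For a distribution $p$ on $\mathcal A_i$, let

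$$
G_t(p)=\sum_ap(a)L_t(ha)+2c_t\Big(\sqrt{A_i}-\sum_a\sqrt{p(a)}\Big).
$$

Then $G_0=0$. The bracket is nonnegative by Cauchy–Schwarz and $c_t$ increases with $t$, so (3) gives

$$
G_t(\pi_t)-G_{t-1}(\pi_t)\ge z_t(h)-\frac{A_i\gamma_{i,t}}{P_t(h)}. \tag{5}
$$

Put $u_a=\sqrt{\pi_t(a)}$, $v_a=\sqrt{p(a)}$ and $z_a=z_t(ha)\ge0$. The bonuses in (3) and (4) cancel, leaving $L_t(ha)=x+c_t/u_a+z_a$. Since $\sum_au_a^2=\sum_av_a^2=1$, every $p$ satisfies

$$
\begin{aligned}
G_t(\pi_t)-G_t(p)&=\sum_a\Big[(u_a^2-v_a^2)z_a-\frac{c_t(u_a-v_a)^2}{u_a}\Big]\\
&\le\sum_a\Big[2u_a(u_a-v_a)z_a-\frac{c_t(u_a-v_a)^2}{u_a}\Big]\\
&\le\frac1{c_t}\sum_au_a^3z_a^2=:V_t,
\end{aligned}\tag{6}
$$

where the last step completes the square in $u_a-v_a$.

Subtract (6) from (5), taking $p=\pi_{t+1}$ for $t<T$ and the point mass $p=\delta_b$ for $t=T$. The sum over $t$ telescopes to

$$
\sum_{t=1}^T\Big(z_t(h)-\frac{A_i\gamma_{i,t}}{P_t(h)}-V_t\Big)\le G_T(\delta_b)\le L_T(hb)+2\sqrt{K_iT}. \tag{7}
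$$

Finally, $\mathbb E_tz_a^2\le1/(P_t(h)u_a^2)$, and therefore

$$
\mathbb E_tV_t\le\frac{\sum_au_a}{c_tP_t(h)}\le\frac{\sqrt{A_i}}{c_tP_t(h)}.
$$

By (2), the left side of (7) has expectation at least $\mathbb E\sum_t\big(z_t(h)-\gamma_{i-1,t}/P_t(h)\big)=\mathbb E\,L_T(h)$. ∎

**Theorem 3.2 (One clique).** *Suppose that the reward is defined over a single clique of $m$ players who follow Algorithm 1. Then, for every $T$,*

$$
R(T)\le4\sqrt T\sum_{i=1}^m\sqrt{K_i}.
$$

*Proof.* Let $\mathbf b$ be a joint action of the clique. Applying Lemma 3.1 along the prefixes of $\mathbf b$ gives

$$
\mathbb E\,L_T(\varnothing)\le\mathbb E\,L_T(\mathbf b)+2\sqrt T\sum_{i=1}^m\sqrt{K_i}.
$$

Here $L_T(\varnothing)=\sum_t(\ell_t-\gamma_{0,t})$ and $L_T(\mathbf b)=\sum_tz_t(\mathbf b)$. Since $\sum_{t\le T}\gamma_{0,t}\le2\sqrt T\sum_i\sqrt{K_i}$, we obtain

$$
\mathbb E\sum_{t=1}^T\big(\ell_t-z_t(\mathbf b)\big)\le4\sqrt T\sum_{i=1}^m\sqrt{K_i}. \tag{8}
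$$

As $\mathbb E_tz_t(\mathbf b)=1-r_t(\mathbf b)$, the left side is the regret against $\mathbf b$. ∎

This proves (1). For $m=1$ the player uses no bonus, and (4) reads $\pi_t(a)=t/(L_{t-1}(a)-x)^2$. This is exactly the Tsallis-INF rule used by ÖGG, so we have also proved its single-player bound $4\sqrt{A_1T}$.

The derivation of (8) used nothing about the loss except $\ell_t\in[0,1]$. It therefore applies to each clique of a general game.

**Theorem 3.3 (General DAGs).** *Suppose that every clique follows Algorithm 1, after omitting players who have only one action. Then, for every $T$,*

$$
R(T)\le14\sum_{k=1}^{|\mathcal C|}\sqrt{T\,|\mathcal A_{\mathcal N_k}|}\le14\,|\mathcal C|\sqrt{T\max_k|\mathcal A_{\mathcal N_k}|}.
$$

*Proof.* Fix a joint action $\mathbf b$, and let $z_t^k$ denote the estimates of clique $k$. Then $\mathbb E_tz_t^k(\mathbf b^k)=\mathbb E_t[\ell_t\mid\mathbf a^k(t)=\mathbf b^k]$. The cliques act independently under $\mathbb E_t$, so this conditioning changes only the $k$th term of the reward. Hence

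$$
\mathbb E_t\big[\ell_t-z_t^k(\mathbf b^k)\big]=\beta_k\,\mathbb E_t\big[r_t^k(\mathbf b^k)-r_t^k(\mathbf a^k(t))\big].
$$

Take expectations, sum over $t$ and $k$, and apply (8) to each clique. Within a clique every $A_i\ge2$, so $4\sum_i\sqrt{K_i}\le4\sqrt{K_m}/(1-2^{-1/2})\le14\sqrt{K_m}$. ∎

This is the rate in Theorem 3.4 of ÖGG, with an explicit prefactor.

## 4 Negative results

The proof of the upper bounds is complete. This section justifies our departures from the original statement: the new update rule, the leader's knowledge of action-set sizes, and the prefactor $|\mathcal C|$.

In the algorithm of ÖGG, a copy of Tsallis-INF is active only when its parent action is played. At its $n$th call, it draws from the distribution $p$ determined by

$$
S(b)-x=\sqrt{n/p(b)}\qquad\text{for all }b, \tag{9}
$$

where the scores $S$ start at zero and $x$ normalizes $p$. It then adds $\ell_t/p(b)$ to the score of the action $b$ that it drew.

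The gap in the original argument is in the proof of their Theorem 3.2. There, the set $\mathcal T_a$ is defined through a maximizing action $a_1^+(t)$, but it is then treated as the set of rounds in which the leader played $a$. The follower's guarantee covers only the latter set. The next theorem shows that the gap cannot be closed.

**Theorem 4.1 (Linear regret of independent learners).** *Consider a two-player clique with $A_1=2$ and $A_2=40000$. For every even $T$, there is a deterministic reward sequence, fixed in advance, on which the algorithm of ÖGG has $R(T)\ge T/32$.*

*Proof.* All losses are zero in the first $T/2$ rounds. Afterwards they are

$$
\ell(1,1)=0,\qquad \ell(1,b)=1\ \ (b\ne1),\qquad \ell(2,b)=\tfrac14\ \ (\text{all }b).
$$

The pair $(1,1)$ never incurs a loss, so $R(T)$ is the expected total loss.

Let $p_t$ be the distribution that the follower would use in round $t$ if the leader played $1$. It is determined by the earlier rounds. Let $\sigma$ be the first $t\le T$ with $p_t(1)>1/2$, and let $\sigma=T+1$ if there is none. All strategies are uniform in the first half, so $\sigma>T/2$. Let $N$ count the rounds $T/2<t<\sigma$ in which the leader plays $1$.

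*The leader rarely plays $1$ before $\sigma$.* For this step only, set all losses to zero from round $\sigma$ on, which does not change $N$. Regard the follower as part of the adversary, drawing its replies to both actions in advance. The leader then faces a single-player problem. Each round counted by $N$ has conditional expected loss at least $1/2$, against $1/4$ for action $2$. The other rounds contribute no regret against action $2$. Theorem 3.2 with $m=1$ gives $\mathbb EN/4\le4\sqrt{2T}$.

*The follower needs large scores to reach $\sigma$.* Consider the follower's copy for action $1$, and let $\bar S\ge0$ be the average of its scores after round $\sigma-1$. Each call in the second half raises each score by at most $1$ in conditional expectation, so

$$
\mathbb E\bar S\le\mathbb EN\le16\sqrt{2T}.
$$

Suppose that $\sigma\le T$, and apply (9) to $p_\sigma$, with $n$ equal to one plus the number of earlier calls. Since $S(1)=0$ and $p_\sigma(1)>1/2$, we have $-x<\sqrt{2n}$. Averaging (9) over $b$ and using Jensen's inequality gives $\bar S-x\ge\sqrt{nA_2}=200\sqrt n$. Hence $\bar S\ge198\sqrt n$.

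*Conclusion.* By symmetry, with probability at least $1/2$ the leader plays $1$ at least $T/4$ times in the first half. If this happens and $\sigma\le T$, then $\bar S\ge99\sqrt T$. By Markov's inequality, the latter event has probability at most $16\sqrt2/99<1/4$. Therefore $\Pr(\sigma=T+1)\ge1/4$. Every round $T/2<t<\sigma$ has conditional expected loss at least $1/4$, so

$$
R(T)\ge\frac14\sum_{T/2<t\le T}\Pr(t<\sigma)\ge\frac T{32}.\qquad∎
$$

The action sets in this example do not depend on $T$. It thus contradicts Theorems 3.2–3.4 of ÖGG, even if their constants are allowed to depend on the graph and the action sets.

Next, no algorithm attains (1) if the leader's rule is independent of $A_2$. Take $A_1=2$, and suppose that such an algorithm guarantees $R(T)\le C\sqrt{A_2T}$ for all $A_2$ and $T$. Under the constant losses $\ell(1,\cdot)=1$ and $\ell(2,\cdot)=1/2$, the leader's feedback does not depend on the follower. The case $A_2=2$ therefore shows that, for every $A_2$, the leader plays $1$ at most $2C\sqrt{2T}$ times in expectation. For $A_2=\lceil4C\sqrt{2T}\rceil$, some pair $(1,b)$ then has probability at least $1/2$ of never being played. Lowering its loss to zero leaves that probability unchanged and gives $R(T)\ge T/4$. For large $T$, this contradicts $C\sqrt{A_2T}=O(T^{3/4})$.

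Finally, the sum over cliques in Theorem 3.3 cannot be replaced by a maximum, even for a central controller. The proof is the change-of-measure argument of Auer et al. (2002), with noise shared across the cliques as in Cohen, Hazan and Koren (2017).

**Theorem 4.2 (Lower bound for several cliques).** *Let $M_k=|\mathcal A_{\mathcal N_k}|\ge2$ and $\beta_k>0$ for all $k$, and let $T\ge\max_kM_k/\beta_k^2$. For every algorithm, centralized or not, there are reward functions, independent and identically distributed across rounds, with*

$$
R(T)\ge10^{-3}\sum_k\sqrt{TM_k}.
$$

*Proof.* Put $\kappa=216$ and $\varepsilon_k=\sqrt{M_k/(8\kappa T)}\le\beta_k/2$. Draw targets $\theta_k\in\mathcal A_{\mathcal N_k}$ and variables $Z_t\in[0,1]$, all uniformly and independently. Set

$$
r_t^k(\mathbf a^k)=Z_t+\frac{\varepsilon_k}{\beta_k}Z_t(1-Z_t)\,\mathbf 1\{\mathbf a^k=\theta_k\}\in[0,1].
$$

The observed reward is $Z_t+sZ_t(1-Z_t)$, where $s=\sum_k\varepsilon_k\mathbf 1\{\mathbf a^k(t)=\theta_k\}\in[0,1/2]$. It has mean $1/2+s/6$ and density

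$$
f_s(y)=\big((1+s)^2-4sy\big)^{-1/2},\qquad y\in[0,1].
$$

On this range $f_s\ge2/3$ and $|\partial_sf_s|\le12$. Hence

$$
\mathrm{KL}(f_s\,\|\,f_{s'})\le\int_0^1\frac{(f_s-f_{s'})^2}{f_{s'}}\,dy\le\kappa(s-s')^2.
$$

Fix $k$ and the other targets. Let $n_\theta$ count the rounds in which clique $k$ plays $\theta$. Write $\mathbb E^\theta$ for expectation when $\theta_k=\theta$, and $\mathbb E^0$ for expectation when $r_t^k$ is replaced by $Z_t$. The chain rule for relative entropy and Pinsker's inequality give

$$
\mathbb E^\theta n_\theta\le\mathbb E^0n_\theta+T\varepsilon_k\sqrt{\kappa\,\mathbb E^0n_\theta/2}.
$$

Since $\sum_\theta n_\theta=T$, Jensen's inequality bounds the average of the right side over $\theta$ by $T/M_k+T/4\le3T/4$. So clique $k$ misses its target at least $T/4$ times on average, and each miss costs $\varepsilon_k/6$. Averaged over all targets, the regret is at least $\sum_k\varepsilon_kT/24\ge10^{-3}\sum_k\sqrt{TM_k}$. Some fixed choice of targets has regret at least this large. ∎

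## 5 Conclusion

The joint pseudo-regret bound of ÖGG fails for independent Tsallis-INF learners, but it holds after two changes within each clique. Losses are weighted by the probability of the whole prefix, and each player adds a bonus that offsets the variance of its followers. Including the current bonus in the equation for the strategy reduces the analysis to completing a square and telescoping. The price is computational, since player $i$ updates every prefix of length at most $i$ in each round. We do not know whether the same bound can be reached by updating only along the path that was played.
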